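\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bfseries Natural Policy Gradient and Policy Dual Averaging Are Exponential in the Number of States: One Hard Instance for All Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that no stepsize rule makes natural policy gradient a polynomial-time algorithm for discounted Markov decision processes (MDPs), even with exact policy evaluation. For every $N\geq 3$, we construct an MDP with $3N+4$ states, $9N+9$ actions, and $\mathcal{O}(N)$-bit data on which the first $2^N$ iterates are all suboptimal by at least $1/16$. This holds for every stepsize sequence, including one chosen with full knowledge of the MDP. To our knowledge, the best previous lower bound valid for all stepsizes was linear in the number of states.

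The proof builds on the representation, due to Nanda and Chen, of natural policy gradient as a smoothed and averaged form of policy iteration. It uses only properties shared by that whole family. As a result, the same MDP is exponentially hard for policy dual averaging with general regularizers, for policy iteration, and for Newton's method on the Bellman equation with arbitrary damping.
\end{abstract}

\section{Introduction}\label{sec:intro}
Markov decision processes (MDPs) are the standard model of sequential decision making \cite{puterman}. A discounted MDP with $n$ states, $m$ actions, and discount factor $\gamma$ can be solved by linear programming in time polynomial in its encoding length \cite{ldk}. In particular, the running time depends only polylogarithmically on the effective horizon $(1-\gamma)^{-1}$. Policy iteration (PI) \cite{howard} has no such guarantee. It is strongly polynomial when $\gamma$ is fixed \cite{ye,scherrer}, but it can take exponentially many iterations when $\gamma$ is part of the input \cite{fearnley,hdj,zy}.

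Much of modern policy optimization is based on natural policy gradient (NPG) \cite{kakade} and its generalizations, policy mirror descent (PMD) and policy dual averaging (PDA) \cite{lan,xiao,julan-pda}. With suitable stepsizes, NPG finds an $\epsilon$-optimal policy in $\mathcal{O}((1-\gamma)^{-1}\log((1-\gamma)^{-1}\epsilon^{-1}))$ iterations \cite{jpr,julan,nc}. This bound is exponential in the number of bits of $\gamma$. It leaves the following question open.
\begin{center}
\emph{Is there a stepsize rule under which NPG solves discounted MDPs in polynomial time?}
\end{center}

The lower bounds for PI do not answer this question. PI is the limit of NPG as the stepsize tends to infinity, and a line search may well prefer a shorter step \cite{br}. For arbitrary stepsizes, Johnson, Pike-Burke, and Rebeschini \cite[Theorem 4.2]{jpr} proved a lower bound that lasts for about $n/2$ iterations. They pointed out that it is not known what lower bound holds after that.

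In this paper, we answer the question in the negative. Our starting point is the work of Nanda and Chen \cite{nc}, who showed that NPG and PDA are instances of \emph{doubly smoothed policy iteration} (DSPI). In DSPI, each policy is a regularized greedy response to a running average of past $Q$-functions. They used this representation to prove upper bounds. We use it to describe everything that a stepsize rule can do: in each iteration, the rule selects a point on the segment between the current average and the value of the current policy. We then build an MDP on which every sequence of such selections is slow. Our contributions are as follows.

\begin{itemize}
\item \textbf{A Lower Bound for All Stepsizes.} We construct an MDP with $n=3N+4$ states, $m=9N+9$ actions, and rewards in $[0,1]$. At a distinguished state $f$, every run of DSPI satisfies
\begin{align*}
V^*(f)-V^{\pi_k}(f)\geq \frac{1}{16},\quad\forall\,k\leq 2^N,
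\end{align*}
under a mild condition on the regularizer and the initial policy (cf.\ Theorem~\ref{thm:main}). The MDP does not depend on the stepsizes, the regularizer, or the tie-breaking rule.

\item \textbf{Consequences for Existing Algorithms.}
\begin{itemize}
\item NPG and PDA, started from the uniform policy, need $2^{\Omega(n)}$ iterations under every stepsize rule. A polynomial dependence on $(1-\gamma)^{-1}$ is therefore necessary even when $n$ and $m$ are logarithmic in the horizon (cf.\ Corollary~\ref{co:NPG}).
\item No damping or line search removes the exponential worst case of PI, viewed as Newton's method on the Bellman equation (cf.\ Corollary~\ref{co:newton}).
\end{itemize}
\end{itemize}

\subsection{Related Literature}\label{subsec:literature}
We discuss only results for exact policy evaluation. See Table~\ref{table} in Appendix~\ref{app:comparison} for a summary.

\textbf{Policy Iteration.} Melekopoglou and Condon \cite{mc} proved exponential lower bounds for several single-switch rules. Fearnley \cite{fearnley} treated Howard's rule by adapting Friedmann's construction for parity games \cite{friedmann}. His result was extended to discounted MDPs in \cite{hdj}, and Zhong and Ye \cite{zy} recently obtained exponential lower bounds for deterministic MDPs. Lower bounds that cover several pivot rules at once appear in \cite{dm,dlmm}. These results concern rules that switch actions according to the value of the current deterministic policy. They do not cover averaging, smoothing, or a real-valued stepsize.

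We borrow two ideas from this literature. The first is to hide a large gain behind an action with a tiny advantage, and to distract the algorithm from it with other improving actions \cite{friedmann,fearnley}. The second is the recursive doubling of the Klee--Minty cube and its parametric versions \cite{km,murty}. The new ingredient is a family of actions that copies the Bellman residual of the whole MDP into a single state. It makes the two ideas work together for every choice of stepsizes.

\textbf{Policy Gradient.} Li, Wei, Chi, and Chen \cite{lwcc} showed that softmax policy gradient without preconditioning can take exponential time. The cause is vanishing gradients, which NPG is designed to avoid. For interior point methods, a lower bound that covers every self-concordant barrier was proved in \cite{agv}. That result rules out strong polynomiality, whereas ours rules out polynomiality in the encoding length.

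\textbf{Natural Policy Gradient.} Sublinear and geometric convergence rates were established in \cite{aklm,br,lan,xiao,jpr,nc}, among others. Ju and Lan \cite{julan} obtained a policy gradient method that is strongly polynomial for fixed $\gamma$, and Nanda and Chen \cite{nc} proved such a bound for the unregularized case of DSPI. On the negative side, Barua and Khodadadian \cite{bk} proved a lower bound for NPG with a constant stepsize, in terms of the horizon and the accuracy. The closest result to ours is \cite[Theorem 4.2]{jpr}. It gives an MDP and an initial policy for which PMD with any stepsizes satisfies $\|V^*-V^{\pi_k}\|_\infty\geq\frac12\gamma^k\|V^*-V^{\pi_0}\|_\infty$ for $k<(n-1)/2$. That bound is compatible with NPG being a polynomial-time algorithm.

\section{Background}\label{sec:background}
An MDP consists of finite sets $\mathcal{S}$ and $\mathcal{A}$ of sizes $n$ and $m$, a transition kernel $p$, a reward function $\mathcal{R}$, and a discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a distribution $\pi(s)\in\Delta(\mathcal{A})$ to each state. We write $V^\pi$ and $Q^\pi$ for its value function and $Q$-function, and $V^*$ and $Q^*$ for the optimal ones. Vectors are compared entry by entry.

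\subsection{Advantages and the Bellman Equation}
For an arbitrary vector $V\in\mathbb{R}^n$, the \emph{advantage} of action $a$ at state $s$ is the affine function
\begin{align*}
A_{s,a}(V)=\mathcal{R}(s,a)+\gamma\sum_{s'\in\mathcal{S}}p(s'\mid s,a)V(s')-V(s).
\end{align*}
Let $A_s(V)\in\mathbb{R}^m$ collect the advantages at $s$. The Bellman equations read
\begin{align}\label{eq:bellman}
\pi(s)^\top A_s(V^\pi)=0\quad\text{and}\quad\max_{a\in\mathcal{A}}A_{s,a}(V^*)=0,\quad\forall\,s\in\mathcal{S}.
\end{align}
If $\pi(s)^\top A_s(V)\geq0$ for all $s$, then $V\leq V^\pi$, because the Bellman operator of $\pi$ is a monotone contraction \cite{puterman}.

\subsection{Natural Policy Gradient as Doubly Smoothed Policy Iteration}
Let $\nu:\Delta(\mathcal{A})\to\mathbb{R}$ be a continuous concave regularizer, and write $\osc(\nu)=\max\nu-\min\nu$. Given stepsizes $\alpha_k>0$, PDA starts from $\pi_0(s)\in\argmax\nu$ and sets
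\begin{align}\label{eq:PDA}
\pi_{k+1}(s)\in\argmax_{\mu\in\Delta(\mathcal{A})}\Big\{\mu^\top\sum_{r=0}^k\alpha_rQ^{\pi_r}(s)+\nu(\mu)\Big\},\quad\forall\,s\in\mathcal{S}.
\end{align}
When $\nu$ is the Shannon entropy, $\pi_0$ is uniform and \eqref{eq:PDA} is the NPG update $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\alpha_kQ^{\pi_k}(s,a))$. Algorithm~\ref{alg:DSPI} is the statewise form of DSPI from \cite{nc}, with the index of $\eta$ shifted by one.

\begin{algorithm}[ht]\caption{Doubly Smoothed Policy Iteration \cite{nc}}\label{alg:DSPI}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta_1\geq0$ and $\pi_0$ with $\pi_0(s)\in\argmax\nu$ for all $s$. Set $\bar Q_1=Q^{\pi_0}$.
\FOR{$k=1,2,3,\cdots$}
\STATE Pick any $\pi_k(s)\in\argmax_{\mu\in\Delta(\mathcal{A})}\{\mu^\top\bar Q_k(s)+\eta_k\nu(\mu)\}$ for each $s\in\mathcal{S}$.
\STATE Pick any $\beta_k\in[0,1]$. Set $\bar Q_{k+1}=(1-\beta_k)\bar Q_k+\beta_kQ^{\pi_k}$ and $\eta_{k+1}=(1-\beta_k)\eta_k$.
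\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Nanda and Chen {\cite[Section 3]{nc}}]\label{prop:equivalence}
Every sequence generated by \eqref{eq:PDA} is a run of Algorithm~\ref{alg:DSPI} with $\eta_1=1/\alpha_0$ and $\beta_k=\alpha_k/\sum_{r=0}^k\alpha_r$.
\end{proposition}
This follows by dividing the objective in \eqref{eq:PDA} by $\sum_{r=0}^k\alpha_r$. We will track the averaged value functions
\begin{align}\label{eq:average}
v_1=V^{\pi_0},\qquad v_{k+1}=(1-\beta_k)v_k+\beta_kV^{\pi_k}.
\end{align}
Since $\bar Q_k(s,a)=v_k(s)+A_{s,a}(v_k)$, Line 3 is unchanged if $\bar Q_k(s)$ is replaced by $A_s(v_k)$.

\section{The Hard Instance}\label{sec:instance}
We first prescribe the advantage functions, and then show that they come from an MDP. Fix $N\geq3$ and define
\begin{gather*}
\kappa=2^{-7},\qquad\sigma_i=2^{-9-17(N-i)},\qquad\delta_i=2^{-15i}\sigma_0\qquad(0\leq i\leq N),\\
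\lambda_i=4\delta_i/\sigma_i=2^{2-32i}\quad(1\leq i\leq N),\qquad\lambda_*=\kappa^4\delta_N,\\
L=\kappa/\lambda_*,\qquad\theta=2^{-N}\kappa^2\lambda_*=2^{-51-33N},\qquad\gamma=1-\theta^4.
\end{gather*}
Here $\sigma_i$ is an amplitude and $\delta_i$ is a tolerance. We will repeatedly use
\begin{align}\label{eq:parameters}
\sigma_N=\kappa/4,\qquad\kappa^2\sigma_i=8\sigma_{i-1},\qquad\delta_i\leq\sigma_0,\qquad2^N\theta=\kappa^6\delta_N,\qquad2^NL\theta\leq1.
\end{align}

\textbf{States.} There are two absorbing states, $\bot$ and $o$. All rewards at $\bot$ are zero, so we consider only vectors with $V(\bot)=0$. At $o$, action $1$ pays $(1-\gamma)L$ and all other actions pay zero. Hence $V^\pi(o)=L\,\pi(1\mid o)$.

The remaining $3N+2$ states are called \emph{gates} and form the set $\mathcal{G}$. Each gate $j$ has a level $\ell(j)$. Level $i\in\{1,\dots,N\}$ contains three gates $u_i,d_i,h_i$. Level $N+1$ contains two gates $c$ and $f$, and we also write $h_{N+1}=c$. For an integer $i$ and a gate $l$, let $\omega_{i,l}=2^{-|i-\ell(l)|}$. Then
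\begin{align}\label{eq:weights}
\sum_{l\in\mathcal{G}}\omega_{i,l}\leq9\quad\text{and}\quad\omega_{i,l}\,\omega_{\ell(l),l'}\leq\omega_{i,l'}.
\end{align}

\textbf{Outputs and Inputs.} The \emph{output} of gate $j$ is the linear function
\begin{align*}
g_j(V)=V(j)-\frac1{20}\sum_{l\in\mathcal{G}}\omega_{\ell(j),l}V(l).
\end{align*}
We drop the argument $V$ when it is clear. Let $t=\kappa(V(o)-L)$, and let $X_i=\kappa g_{h_{i+1}}-2\sigma_i$ for $0\leq i\leq N$. In particular, $X_N=\kappa(g_c-1/2)$. Each gate has an affine \emph{input} $x_j$ and a \emph{rate} $\lambda(j)$, given as follows for $1\leq i\leq N$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
gate $j$&$u_i$&$d_i$&$h_i$&$c$&$f$\\\hline
input $x_j$&$X_i$&$-X_i$&$\kappa(\sigma_i/2-g_{u_i}-g_{d_i})$&$1+t$&$\kappa(g_c-7/8)+t$\\
rate $\lambda(j)$&$\lambda_i$&$\lambda_i$&$1$&$\lambda_*$&$\lambda_*$
\end{tabular}
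\end{center}

\textbf{Actions.} Every gate has two basic actions, $0$ and $1$, with advantages
\begin{align}\label{eq:basic}
A_{j,0}=-g_j,\qquad A_{j,1}=\lambda(j)(x_j-g_j).
\end{align}
For each level $i$, let $\mathcal{Z}_i$ be the following list of $9N+7$ affine functions, called \emph{signals}. It contains the constant $10\theta$ and, for every gate $l$, two \emph{pure} signals and one \emph{midpoint} signal:
\begin{align*}
\omega_{i,l}A_{l,0},\qquad\omega_{i,l}A_{l,1},\qquad\frac{\omega_{i,l}}2(A_{l,0}+A_{l,1})+2\theta.
\end{align*}
Gate $j$ has one \emph{signal action} for each $z\in\mathcal{Z}_{\ell(j)}$, with advantage
\begin{align}\label{eq:signal}
A_{j,z}=\tfrac12(\kappa z-g_j).
\end{align}
This gives $m=9N+9$ actions. Every advantage at gate $j$ has the form $\lambda(y-g_j)$ with $\lambda\in[\lambda_*,1]$. We call $\lambda$ the rate and $y\in\{0,x_j,\kappa z\}$ the \emph{target} of the action.

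\begin{proposition}\label{prop:realization}
There is an MDP with discount factor $\gamma$ and the above states whose advantages at the gates are \eqref{eq:basic} and \eqref{eq:signal}. Its rewards lie in $[-2\kappa^2,2\kappa^2]$, and all its data are rational numbers with $\mathcal{O}(N)$ bits.
\end{proposition}
The proof is given in Appendix~\ref{pf:realization}. Let $\mathcal{M}_N$ be the MDP obtained by replacing each reward $\mathcal{R}$ with $1/2+\mathcal{R}/(4\kappa^2)\in[0,1]$.

We briefly describe the idea. When the Bellman residual is small, each gate satisfies $g_j\approx\max\{0,x_j\}$. Then $X_{i-1}$ is approximately a tent-shaped function of $X_i$, so it crosses its range twice whenever $X_i$ crosses its range once. Moving $g_c$ from $0$ to $1$ while keeping the residual small therefore takes about $2^N$ steps. A long step could skip these oscillations, at the price of a large residual. The signal actions prevent this: while the residual is large, they look better than action $1$ at any low-rate gate that is waiting to switch to it. Finally, the state $o$ holds back $c$ and $f$ until the smoothing has become negligible.

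\section{Analysis}\label{sec:analysis}
We state the lower bound for DSPI in Section~\ref{subsec:main}. We apply it to NPG and PDA in Section~\ref{subsec:NPG}, and to damped PI in Section~\ref{subsec:newton}.

\subsection{A Lower Bound for Doubly Smoothed Policy Iteration}\label{subsec:main}
Some condition is needed, since the regularizer or the initial policy could otherwise encode the solution.

\begin{assumption}\label{as:regularizer}
(1) $\pi_0(1\mid s)\leq1/2$ for all $s\in\mathcal{S}$. (2) $\max\nu-\nu(\mu)\geq2^{-N}\osc(\nu)$ for every $\mu\in\Delta(\mathcal{A})$ with $\mu(1)>1/2$.
\end{assumption}
With a uniform $\pi_0$, the assumption holds for the Shannon entropy, the negative squared Euclidean norm, and the zero function. It also holds for the Tsallis entropy of any fixed index $q\in(0,1)$ once $N$ is large enough (cf.\ Appendix~\ref{pf:regularizers}).

\begin{theorem}\label{thm:main}
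Let $N\geq3$. Under Assumption~\ref{as:regularizer}, every run of Algorithm~\ref{alg:DSPI} on $\mathcal{M}_N$ satisfies
\begin{align*}
V^*(f)-V^{\pi_k}(f)\geq\frac1{16},\quad\forall\,0\leq k\leq2^N.
\end{align*}
\end{theorem}
The proof is presented in Section~\ref{sec:proof}.

\begin{remark}
Assumption~\ref{as:regularizer} (2) is used only in Lemma~\ref{le:temperature} (1). If it holds with a smaller constant $\chi>0$ in place of $2^{-N}$, the same proof applies with $1-\gamma=\chi\theta^4$. By compactness, every strictly concave $\nu$ admits such a $\chi$ once the label $1$ is given to an action of least probability under its maximizer.
\end{remark}

\subsection{Natural Policy Gradient and Policy Dual Averaging}\label{subsec:NPG}
Since $(1-\gamma)^{-1}=2^{204+132N}$, Proposition~\ref{prop:equivalence} and Theorem~\ref{thm:main} give the following result.

\begin{corollary}\label{co:NPG}
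For every sequence of positive stepsizes and every $\epsilon<1/16$, NPG started from the uniform policy needs more than
\begin{align*}
2^{(n-4)/3}\geq\tfrac14(1-\gamma)^{-1/132}
\end{align*}
iterations to achieve $\|V^*-V^{\pi_k}\|_\infty\leq\epsilon$ on $\mathcal{M}_N$. The same holds for PDA under Assumption~\ref{as:regularizer}.
\end{corollary}
The encoding length of $\mathcal{M}_N$ is polynomial in $N$, so this answers the question in Section~\ref{sec:intro}. We point out three features of the result.

\textit{No Restriction on the Stepsizes.} The MDP is fixed before the stepsizes are chosen. Any adaptive rule produces some sequence $\{\alpha_k\}$ on it, so the corollary covers line search, trust-region normalization, and rules that know $V^*$.

\textit{Constant Accuracy.} The gap $1/16$ does not shrink with $N$, and it is measured at a single start state.

\textit{General Mirror Maps.} PMD coincides with PDA when $\nu$ is differentiable in the relative interior of the simplex and the iterates stay there. This is the case for the Shannon and Tsallis entropies. For these mirror maps, the corollary gives a lower bound in the regime left open in \cite{jpr}, and this bound lasts for exponentially many iterations.

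\subsection{Damped Policy Iteration}\label{subsec:newton}
When $\nu\equiv0$, the policy $\pi_k$ is greedy with respect to $v_k$, and $V^{\pi_k}$ is the Newton iterate for the Bellman optimality equation at $v_k$ \cite{pb}. Hence \eqref{eq:average} is the damped Newton method, called dual-averaged PI in \cite{nc}.

\begin{corollary}\label{co:newton}
Start the damped Newton method on $\mathcal{M}_N$ at the value of the policy that always takes action $0$. For all damping factors $\beta_k\in[0,1]$ and all tie-breaking rules, its first $2^N$ greedy policies are suboptimal by at least $1/16$.
\end{corollary}
The case $\beta_k\equiv1$ is Howard's PI, for which exponential lower bounds were already known \cite{fearnley,hdj,zy}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The affine change of rewards that defines $\mathcal{M}_N$ multiplies all value gaps by $1/(4\kappa^2)$. It maps runs to runs after rescaling $\eta_1$. We therefore work with the MDP of Proposition~\ref{prop:realization} and show that the gap at $f$ is at least $\kappa^2/4$.

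The proof has four steps. We collect basic properties of the iterates, show that a gate can switch to action $1$ only when the residual is small, derive a doubling recursion, and apply it at the top level.

\subsection{Basic Properties of the Iterates}
The first lemma holds in every MDP. Part (2) is the value-function form of the inequality $\bar Q_k\leq Q^{\pi_k}$ of \cite{nc}. As there, the point is that $\eta_k$ shrinks by the same factor as the weight of the past. The sign condition in part (1) is the known fact that follow-the-regularized-leader has non-negative regret; see, e.g., \cite{gm}.

\begin{lemma}\label{le:average}
For all $k\geq1$ and $s\in\mathcal{S}$,
\begin{enumerate}[(1)]
\item $\pi_k(s)^\top A_s(v_k)\geq\max\{0,\ \max_aA_{s,a}(v_k)-\eta_k\osc(\nu)\}$;
\item $V^{\pi_0}\leq v_k\leq V^{\pi_k}\leq V^*$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:average}]
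Shift $\nu$ so that $\max\nu=0$. Let $\rho_k=\max_\mu\{\mu^\top A_s(v_k)+\eta_k\nu(\mu)\}$, which is attained at $\pi_k(s)$. Taking $\mu=\pi_0(s)$ gives $\rho_1\geq0$. Since $A_s$ is affine, \eqref{eq:bellman} gives
\begin{align*}
\rho_{k+1}\geq\pi_k(s)^\top A_s(v_{k+1})+\eta_{k+1}\nu(\pi_k(s))=(1-\beta_k)\rho_k.
\end{align*}
Hence $\pi_k(s)^\top A_s(v_k)\geq\rho_k\geq0$. Taking $\mu$ to be a point mass gives the other bound in (1). By (1), we have $v_k\leq V^{\pi_k}$. It follows that $v_k\leq v_{k+1}$, which proves (2).
\end{proof}

Part (2) confines the run to a box, which yields the following bounds. See Appendix~\ref{pf:bounded} for the proof.

\begin{lemma}\label{le:bounded}
At every $v_k$ and every $V^{\pi_k}$, we have $t\leq0$, $|g_j|\leq3$, $|A_{j,a}|\leq4$, and $|z|\leq4$ for all gates $j$, actions $a$, and signals $z$.
\end{lemma}

Call iteration $k$ \emph{cold} if $k\geq1$ and $\eta_k\osc(\nu)\leq\theta^3$, and \emph{hot} otherwise. Since $\eta_k$ is non-increasing, all hot iterations precede all cold ones. Call action $a$ \emph{near-greedy} at gate $j$ in iteration $k$ if
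\begin{align*}
A_{j,a}(v_k)\geq\max_{a'}A_{j,a'}(v_k)-\kappa\theta/2.
\end{align*}

\begin{lemma}\label{le:temperature}
\begin{enumerate}[(1)]
\item If $k$ is hot, then $V^{\pi_k}(o)\leq L/2$.
\item If $k$ is cold and $j$ is a gate, then $\pi_k(j)$ puts mass at least $1-\theta/100$ on near-greedy actions. Moreover, some convex combination of the numbers $A_{j,a}(V^{\pi_k})$, over near-greedy $a$, lies in $[-\theta/10,\theta/10]$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:temperature}]
(1) For $k=0$, this is Assumption~\ref{as:regularizer} (1). Let $k\geq1$ and suppose that $\pi_k(1\mid o)>1/2$. Comparing $\pi_k(o)$ with $\pi_0(o)$ in Line 3 gives $(1-\gamma)L\geq\eta_k2^{-N}\osc(\nu)$. By \eqref{eq:parameters}, we get $\eta_k\osc(\nu)\leq2^NL\theta^4\leq\theta^3$, so $k$ is cold.

(2) By Lemma~\ref{le:average} (1) and Markov's inequality, the other actions have total mass $\xi\leq2\theta^2/\kappa\leq\theta/100$. By \eqref{eq:bellman} and Lemma~\ref{le:bounded}, the mean of $A_{j,a}(V^{\pi_k})$ under $\pi_k(j)$, conditioned on $a$ being near-greedy, is at most $4\xi/(1-\xi)\leq\theta/10$ in absolute value.
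\end{proof}

For $0\leq i\leq N+1$, define the \emph{residual seen from level $i$} by
\begin{align*}
M_i(V)=\max\Big\{10\theta,\ \max_{l\in\mathcal{G},\,a\in\{0,1\}}\omega_{i,l}A_{l,a}(V)\Big\}.
\end{align*}
Directly from the definitions,
\begin{align}\label{eq:M}
M_{i'}\leq2^{|i-i'|}M_i,\qquad\text{and}\qquad M_i\leq\max_{z\in\mathcal{Z}_i}z\leq M_i+2\theta\leq1.2M_i\quad(i\geq1).
\end{align}

\begin{lemma}\label{le:gate}
Let $k\geq1$, evaluate all functions at $v_k$, and let $j$ be a gate of level $i$.
\begin{enumerate}[(1)]
\item $\max\{-M_i,\ x_j-M_i/\lambda(j)\}\leq g_j\leq\max\{x_j,\ 2\kappa M_i\}$.
\item If $g_j>2\kappa M_i$, then action $1$ is near-greedy at $j$.
\item If action $1$ is near-greedy at $j$, then $x_j\geq-\theta/\lambda(j)$.
\item If $i\leq N$, then $|X_i|\leq2\sigma_i+M_i$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:gate}]
The lower bounds in (1) restate $A_{j,0}\leq M_i$ and $A_{j,1}\leq M_i$. Suppose that $g_j>2\kappa M_i$. By \eqref{eq:M}, every action other than $1$ has a negative advantage. By Lemma~\ref{le:average} (1), the largest advantage is non-negative. Hence action $1$ attains it, and $g_j\leq x_j$. This proves (1) and (2).

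If action $1$ is near-greedy, then $A_{j,1}\geq-\theta$ and $A_{j,1}-A_{j,0}\geq-\theta$. Part (3) follows from the identity $\lambda(j)x_j=(1-\lambda(j))A_{j,1}+\lambda(j)(A_{j,1}-A_{j,0})$.

For (4), apply (1) at level $i+1$, where $M_{i+1}\leq2M_i$. If $i<N$, then $x_{h_{i+1}}\leq\kappa(\sigma_{i+1}/2+4M_i)=4\sigma_i/\kappa+4\kappa M_i$. If $i=N$, then $x_{h_{N+1}}\leq1=4\sigma_N/\kappa$. In both cases, $-2M_i\leq g_{h_{i+1}}\leq4\sigma_i/\kappa+4\kappa M_i$, which implies (4).
\end{proof}

\subsection{A Large Residual Blocks Action 1}
By \eqref{eq:signal}, a gate of level $i$ always has a signal action with advantage at least $(\kappa M_i-g_j)/2$. The gate could remove this advantage by playing signal actions until $g_j$ reaches $\kappa M_i$. The next lemma shows that this is impossible: the signal actions collect at most half of any growth in the residual, whatever the stepsize.

\begin{lemma}\label{le:half}
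Let $j$ be a gate of level $i$, and let $E_j=g_j-\frac\kappa2M_i$. If $k$ is cold and action $1$ is not near-greedy at $j$ in iteration $k$, then
\begin{align*}
E_j(v_{k+1})\leq(1-\beta_k)E_j(v_k)+\theta.
\end{align*}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:half}]
Write $v=v_k$, $V=V^{\pi_k}$, $v'=v_{k+1}$, $\beta=\beta_k$, and $D=M_i(v')-(1-\beta)M_i(v)$. Call $z\in\mathcal{Z}_i$ \emph{leading} if $z(v)\geq\max_{z'\in\mathcal{Z}_i}z'(v)-\theta$. We claim that every leading signal satisfies
\begin{align}\label{eq:claim}
\max\{0,\beta z(V)\}\leq D/2+11\theta.
\end{align}
If $z$ is the constant signal, then $M_i(v)\leq11\theta$. Hence $D\geq-\theta$, and \eqref{eq:claim} holds.

Otherwise, $z$ is one of the three signals of some gate $l$. Let $\omega=\omega_{i,l}$ and $b=\max\{A_{l,0}(v),A_{l,1}(v)\}$. Then
\begin{align*}
\omega b\geq z(v)-2\theta\geq M_i(v)-3\theta\geq0.7M_i(v).
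\end{align*}
In particular, $b\geq7\theta$. By \eqref{eq:M}, every signal in $\mathcal{Z}_{\ell(l)}$ is at most $1.2M_i(v)/\omega\leq2b$ at $v$. Since $-g_l(v)\leq b$, every signal action at $l$ has advantage at most $(\kappa+1/2)b\leq b-\theta$ at $v$. Therefore, only the actions $0$ and $1$ can be near-greedy at $l$. We distinguish two cases.
\begin{itemize}
\item Suppose that $z=\omega A_{l,a}$ is a pure signal. Comparing it with the midpoint signal of $l$ gives $A_{l,a}(v)-A_{l,1-a}(v)\geq2\theta$. Thus $a$ is the only near-greedy action at $l$, and Lemma~\ref{le:temperature} (2) gives $|z(V)|\leq\theta$. Moreover,
\begin{align*}
M_i(v')\geq z(v')\geq(1-\beta)(M_i(v)-\theta)-\beta\theta.
\end{align*}
Hence $D\geq-\theta$, and \eqref{eq:claim} holds.

\item Suppose that $z$ is the midpoint signal. The two numbers $\omega A_{l,0}(v)$ and $\omega A_{l,1}(v)$ are at most $M_i(v)$, and their mean is at least $M_i(v)-3\theta$. So both are at least $M_i(v)-6\theta$, and
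\begin{align*}
\beta\omega A_{l,a}(V)=\omega A_{l,a}(v')-(1-\beta)\omega A_{l,a}(v)\leq D+6\theta,\quad a\in\{0,1\}.
\end{align*}
By Lemma~\ref{le:temperature} (2), the larger of $A_{l,0}(V)$ and $A_{l,1}(V)$ is at least $-\theta$, and the smaller is at most $\theta$. The first fact gives $D\geq-7\theta$. The second gives $\beta z(V)\leq(D+7\theta)/2+2\theta$. Together they imply \eqref{eq:claim}.
\end{itemize}

We now return to gate $j$. By Lemma~\ref{le:temperature} (2), some near-greedy action $a$ satisfies $A_{j,a}(V)\geq-\theta/10$. By hypothesis, $a$ is either action $0$ or a signal action, and by \eqref{eq:signal} the signal of a near-greedy signal action is leading. In both cases, $g_j(V)\leq\kappa\max\{0,z(V)\}+\theta/5$ for some leading $z$. By \eqref{eq:claim}, we get $\beta g_j(V)\leq\kappa D/2+\theta$. The lemma follows because
\begin{equation*}
E_j(v')-(1-\beta)E_j(v)=\beta g_j(V)-\kappa D/2.\qedhere
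\end{equation*}
\end{proof}

\begin{remark}
The midpoint signals handle ties. A stepsize rule can stop exactly where gate $l$ is indifferent between its basic actions. Without the midpoint signal, $l$ could then pick the worse action while $j$ picks the signal of the better one, and $j$ would collect the entire growth of the residual.
\end{remark}

\begin{lemma}\label{le:blocking}
Let $j$ be a gate of level $i$ with $\lambda(j)\leq1/2$, and let $k_1$ be cold. Let $k\geq k_1$ be the first iteration from $k_1$ onward in which action $1$ is near-greedy at $j$, and suppose that $k\leq2^N$. Define
\begin{align*}
e=\max\{0,g_j(v_{k_1})\}\prod_{r=k_1}^{k-1}(1-\beta_r)+2^N\theta.
\end{align*}
Then, at $v_k$, we have $g_j\leq\frac\kappa2M_i+e$ and $\frac\kappa4M_i\leq\lambda(j)x_j+e$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:blocking}]
Iterating Lemma~\ref{le:half} and using $E_j\leq g_j$ gives the first inequality. Comparing action $1$ with the best signal action gives $\lambda(j)(x_j-g_j)\geq\frac12(\kappa M_i-g_j)-\theta$. Therefore,
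\begin{align*}
\lambda(j)x_j+\theta\geq\frac\kappa2M_i-\Big(\frac12-\lambda(j)\Big)g_j\geq\frac\kappa2M_i-\frac12\Big(\frac\kappa2M_i+e\Big).
\end{align*}
The second inequality follows from $\theta\leq e/2$.
\end{proof}

\subsection{A Doubling Recursion}
For $0\leq i\leq N$, an \emph{$i$-sweep} is a pair of cold iterations $k_1<k_2\leq2^N$ with two properties. First, $M_i\leq\delta_i$ at both $v_{k_1}$ and $v_{k_2}$. Second, $X_i\leq-\sigma_i$ at one of these two points, and $X_i\geq\sigma_i$ at the other.

\begin{lemma}\label{le:doubling}
Every $i$-sweep $(k_1,k_2)$ satisfies $k_2-k_1\geq2^i$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:doubling}]
The case $i=0$ is trivial. For $i\geq1$, we find an iteration $k$ such that $(k_1,k)$ and $(k,k_2)$ are $(i-1)$-sweeps. The lemma then follows by induction.

\textbf{Step 1: The Endpoints.} At each endpoint, one of the gates $u_i,d_i$ has input at least $\sigma_i$. By Lemma~\ref{le:gate} (1), its output is at least $\sigma_i-\delta_i/\lambda_i=3\sigma_i/4$, and the output of the other gate is at least $-\delta_i\geq-\sigma_i/4$. Hence $x_{h_i}\leq0$, and so $g_{h_i}\leq2\kappa\delta_i$. At both endpoints we obtain
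\begin{align}\label{eq:endpoints}
X_{i-1}\leq2\kappa^2\delta_i-2\sigma_{i-1}\leq-\sigma_{i-1}\quad\text{and}\quad M_{i-1}\leq2\delta_i\leq\delta_{i-1}.
\end{align}

\textbf{Step 2: An Intermediate Iteration with a Small Residual.} Let $j\in\{u_i,d_i\}$ be the gate whose input is at least $\sigma_i$ at $v_{k_2}$, and let $j'$ be the other gate. Since $g_j(v_{k_2})\geq3\sigma_i/4>2\kappa\delta_i$, action $1$ is near-greedy at $j$ in iteration $k_2$ by Lemma~\ref{le:gate} (2). Let $k\in[k_1,k_2]$ be the first iteration with this property.

The input of $j$ is negative at $v_{k_1}$, so $g_j(v_{k_1})\leq2\kappa\delta_i$. Hence Lemma~\ref{le:blocking} applies with $e\leq2\kappa\delta_i+2^N\theta\leq\delta_i$. Together with Lemma~\ref{le:gate} (4), it shows that at $v_k$,
\begin{align*}
\frac\kappa4M_i\leq\lambda_i(2\sigma_i+M_i)+\delta_i=9\delta_i+\lambda_iM_i.
\end{align*}
Since $\lambda_i\leq\kappa/8$, we get $M_i\leq72\delta_i/\kappa\leq2^{14}\delta_i=\delta_{i-1}/2$. By \eqref{eq:M}, it follows that $M_{i-1}(v_k)\leq\delta_{i-1}$.

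\textbf{Step 3: The Sign of $X_{i-1}$.} All functions are now evaluated at $v_k$. By Lemma~\ref{le:blocking}, we have $g_j\leq\frac\kappa2M_i+\delta_i\leq\delta_{i-1}\leq\sigma_i/32$. By Lemma~\ref{le:gate} (3), we have $x_{j'}=-x_j\leq\theta/\lambda_i\leq\sigma_i/32$. Since also $2\kappa M_i\leq\sigma_i/32$, Lemma~\ref{le:gate} (1) gives $g_{j'}\leq\sigma_i/32$. Hence $x_{h_i}\geq7\kappa\sigma_i/16$. The gate $h_i$ has rate $1$, so $g_{h_i}\geq x_{h_i}-M_i$. Using \eqref{eq:parameters}, we conclude that
\begin{align*}
X_{i-1}\geq\frac7{16}\kappa^2\sigma_i-\kappa M_i-2\sigma_{i-1}=\frac32\sigma_{i-1}-\kappa M_i\geq\sigma_{i-1}.
\end{align*}
In view of \eqref{eq:endpoints}, we have $k_1<k<k_2$, and both $(k_1,k)$ and $(k,k_2)$ are $(i-1)$-sweeps.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $V^*(f)-V^{\pi_K}(f)<\kappa^2/4$ for some $K\leq2^N$. We will find an $N$-sweep among the iterations $1,\dots,K$, contradicting Lemma~\ref{le:doubling}.

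\textbf{Step 1: Iteration $K$.} At $V^*$, we have $t=0$ and all advantages are non-positive. Hence $g_c\geq1$, $g_f\geq\kappa/8$, and every signal is at most $10\theta$. For every action $a\neq1$, it follows that
\begin{align*}
V^*(f)-Q^{\pi_K}(f,a)\geq-A_{f,a}(V^*)\geq\kappa/20\geq\kappa^2/2.
\end{align*}
The coefficient of $V(o)$ in $A_{f,1}$ is $\gamma p(o\mid f,1)=\lambda_*\kappa=\kappa^2/L$. Therefore,
\begin{align*}
V^*(f)-Q^{\pi_K}(f,1)\geq Q^*(f,1)-Q^{\pi_K}(f,1)\geq\kappa^2\big(1-V^{\pi_K}(o)/L\big)\geq0.
\end{align*}
The gap at $f$ is the mean of the left-hand sides under $\pi_K(f)$. If $K$ were hot, all of them would be at least $\kappa^2/2$ by Lemma~\ref{le:temperature} (1). So $K$ is cold. The same bounds show that $\pi_K(1\mid f)>1/2$. By Lemma~\ref{le:temperature} (2), action $1$ is near-greedy at $f$ in iteration $K$.

\textbf{Step 2: The Two Endpoints.} For $j\in\{c,f\}$, let $k_j$ be the first cold iteration in which action $1$ is near-greedy at $j$. Step 1 gives $k_f\leq K$. At $v_{k_f}$, Lemma~\ref{le:gate} (3) gives $x_f\geq-\theta/\lambda_*\geq-\kappa^2$. Since $t\leq0$, we get $g_c\geq7/8-\kappa\geq3/4$, that is,
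\begin{align*}
X_N(v_{k_f})\geq\sigma_N.
\end{align*}
Moreover, $g_c>8\kappa\geq2\kappa M_{N+1}$ at this point by Lemma~\ref{le:bounded}. Hence $k_c$ exists and $k_c\leq k_f$, by Lemma~\ref{le:gate} (2).

\textbf{Step 3: The Residual at the Endpoints.} Let $k_0$ be the first cold iteration, and let $\Gamma_k=\prod_{r=k_0}^{k-1}(1-\beta_r)$ for $k\geq k_0$. The vector $v_{k_0}$ is a convex combination of value functions from hot iterations, so $v_{k_0}(o)\leq L/2$. It follows that $L-v_k(o)\geq\Gamma_kL/2$, that is,
\begin{align*}
t(v_k)\leq-\frac{\kappa^2\Gamma_k}{2\lambda_*}.
\end{align*}
Let $j\in\{c,f\}$. At $v_{k_j}$, we have $-1\leq x_j\leq1+t\leq1$ by Lemma~\ref{le:gate} (3) and Lemma~\ref{le:bounded}. Hence $\Gamma_{k_j}\leq4\lambda_*/\kappa^2$. Lemma~\ref{le:blocking}, started at $k_0$, therefore applies with $e\leq3\Gamma_{k_j}+2^N\theta\leq13\lambda_*/\kappa^2$. It gives
\begin{align*}
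M_N(v_{k_j})\leq2M_{N+1}(v_{k_j})\leq\frac8\kappa(\lambda_*+e)\leq\frac{112\lambda_*}{\kappa^3}=112\kappa\,\delta_N\leq\delta_N.
\end{align*}
For $j=c$, the same lemma gives $g_c\leq\frac\kappa2M_{N+1}+e\leq1/4$ at $v_{k_c}$, that is, $X_N(v_{k_c})\leq-\sigma_N$.

Thus $k_c<k_f$, and $(k_c,k_f)$ is an $N$-sweep. Lemma~\ref{le:doubling} gives $K\geq k_f\geq k_c+2^N>2^N$, a contradiction.
\end{proof}

\section{Conclusion}
We have shown that NPG, PDA, and damped PI need exponentially many iterations in the number of states, however their stepsizes are chosen. The DSPI representation reduces all of these methods to one averaged recursion, and a single MDP is hard for every run of it.

Several questions remain. On MDPs whose size is logarithmic in the horizon, the worst-case complexity of NPG with the best stepsizes now lies between $(1-\gamma)^{-1/132}$ and $(1-\gamma)^{-1}$, up to constant and logarithmic factors. We have not tried to optimize the exponent. Our instance has stochastic transitions and $\Theta(n)$ actions per state, and we do not know whether either feature is needed. Finally, the theorem does not cover state-dependent stepsizes, regularized policy evaluation, or mirror descent with a Euclidean projection after each step, since these methods are not runs of Algorithm~\ref{alg:DSPI}.

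\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Related Work on Lower Bounds}\label{app:comparison}
\begin{table}[ht]
\caption{Iteration lower bounds under exact policy evaluation.}\label{table}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Exponential in $n$}&\textbf{Covers NPG}&\textbf{All Stepsizes}\\\hline
Howard's PI \cite{fearnley,hdj,zy}&yes&no&no\\\hline
Johnson et al.\ \cite{jpr}&no&yes&yes\\\hline
Barua and Khodadadian \cite{bk}&no&yes&no\\\hline
\textbf{This Work}&yes&yes&yes\\\hline
\end{tabular}
\end{table}

\section{Proofs of the Remaining Technical Results}
\subsection{Proof of Proposition \ref{prop:realization}}\label{pf:realization}
Fix a gate $j$ of level $i$ and an action with rate $\lambda$ and target $y$. Write $y=\bar y+y_oV(o)+\sum_{l\in\mathcal{G}}y_lg_l$, and let $\|y\|_i=\sum_{l\in\mathcal{G}}|y_l|/\omega_{i,l}$. We first check that
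\begin{align}\label{eq:small}
0\leq y_o\leq\kappa\quad\text{and}\quad\|y\|_i\leq2\kappa.
\end{align}
For $y=0$ and $y=x_j$, this is read off from the table of inputs. Consequently, for every gate $l$ and $a\in\{0,1\}$, we have $\|A_{l,a}\|_{\ell(l)}\leq1+2\kappa\leq2$, and the coefficient of $V(o)$ in $A_{l,a}$ lies in $[0,1]$. By \eqref{eq:weights}, we get $\|\omega_{i,l}A_{l,a}\|_i\leq2$. Hence \eqref{eq:small} also holds for $y=\kappa z$.

Next, observe that
\begin{align}\label{eq:Qform}
V(j)+\lambda(y-g_j)=(1-\lambda)V(j)+\lambda\Big(y+\frac1{20}\sum_{l\in\mathcal{G}}\omega_{i,l}V(l)\Big).
\end{align}
Inside the last parentheses, the coefficient of $V(l)$ for a gate $l$ is
\begin{align*}
\frac{\omega_{i,l}}{20}+y_l-\frac1{20}\sum_{l'\in\mathcal{G}}y_{l'}\,\omega_{\ell(l'),l}.
\end{align*}
By \eqref{eq:weights} and \eqref{eq:small}, the last two terms are together at most $2.1\kappa\,\omega_{i,l}\leq0.02\,\omega_{i,l}$ in absolute value. The coefficient therefore lies in $[0.03\,\omega_{i,l},\,0.07\,\omega_{i,l}]$. Including $y_o$, these coefficients sum to at most $0.63+\kappa\leq3/4$.

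Thus \eqref{eq:Qform} equals $\lambda\bar y+\sum_{s\neq\bot}P(s)V(s)$, where $P\geq0$ and $\sum_sP(s)\leq1-\lambda/4\leq\gamma$. We give the action the reward $\lambda\bar y$. It moves to $s\neq\bot$ with probability $P(s)/\gamma$, and to $\bot$ with the remaining probability. Its advantage is then $\lambda(y-g_j)$, as required.

It remains to bound the rewards. Action $0$ has reward zero. The reward of action $1$ is, in absolute value, at most $8\delta_i$ at $u_i$ and $d_i$, at most $\kappa^2/8$ at $h_i$ with $i\leq N$, and at most $\kappa^2+\lambda_*$ at $c$ and $f$. All of these are at most $2\kappa^2$. The reward of a signal action is then at most $\frac\kappa2(2\kappa^2+10\theta)\leq2\kappa^2$ in absolute value. Finally, all rewards and all numbers $20P(s)$ are dyadic rationals with $\mathcal{O}(N)$ bits, and so is $\gamma$.\qed

\subsection{Proof of Lemma \ref{le:bounded}}\label{pf:bounded}
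Let $V$ satisfy $0\leq V(o)\leq L$, and let $G=\max_j|g_j(V)|$. Then $t\leq0$ and $\lambda_*|t|\leq\kappa^2$. From the table of inputs,
\begin{align}\label{eq:inputs}
|x_j|\leq2\kappa G+\kappa/2\quad(j\notin\{c,f\}),\qquad\lambda_*|x_j|\leq\kappa G+\kappa/2\quad(j\in\{c,f\}).
\end{align}
Hence, for all gates $j$ and signals $z$,
\begin{align}\label{eq:signals}
|A_{j,0}|,\ |A_{j,1}|,\ |z|\leq(1+2\kappa)G+\kappa.
\end{align}
In particular, every target other than $x_c$ and $x_f$ is at most $Y:=\kappa(2G+1)$ in absolute value.

When $V=V^\pi$, equation \eqref{eq:bellman} says that $g_j$ is a weighted mean of the targets at $j$. The weight of an action is proportional to its probability times its rate. We apply this to two policies.
\begin{itemize}
\item For an optimal policy, $t=0$, so $x_c=1$ and $|x_f|\leq Y$. Hence $G\leq\max\{1,Y\}$, which gives $G\leq1$.
\item For $\pi_0$, the actions other than $1$ have total probability at least $1/2$ and rates at least $1/2$. So action $1$ has weight at most $2\lambda_*$ at $c$ and $f$, and by \eqref{eq:inputs} it contributes at most $Y$ in absolute value. Hence $G\leq2Y$, which again gives $G\leq1$.
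\end{itemize}
By \eqref{eq:weights} and the definition of $g_j$, every vector $V$ satisfies
\begin{align*}
0.55\max_{j\in\mathcal{G}}|V(j)|\leq G\leq1.45\max_{j\in\mathcal{G}}|V(j)|.
\end{align*}
Thus $V^{\pi_0}$ and $V^*$ are at most $2$ in absolute value on $\mathcal{G}$. By Lemma~\ref{le:average} (2), so are all $v_k$ and $V^{\pi_k}$. At these points, we therefore have $G\leq3$. The remaining bounds follow from \eqref{eq:signals} and \eqref{eq:signal}.\qed

\subsection{Verification of Assumption \ref{as:regularizer}}\label{pf:regularizers}
Part (1) holds for the uniform policy, and part (2) is trivial for $\nu\equiv0$. Let $\mu(1)>1/2$, and recall that $N\geq3$ and $m\geq36$.
\begin{itemize}
\item For the Shannon entropy, $\nu(\mu)\leq\log2+\frac12\log m$. Hence $\max\nu-\nu(\mu)\geq\frac14\log m=\frac14\osc(\nu)$.
\item For $\nu(\mu)=-\|\mu\|_2^2$, we have $\max\nu-\nu(\mu)\geq\frac14-\frac1m\geq\frac18\geq\frac18\osc(\nu)$.
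\item The Tsallis entropy of index $q\in(0,1)$ is an increasing affine function of $\sum_a\mu(a)^q$. This sum has maximum $m^{1-q}$, and it is at most $1+2^{-q}m^{1-q}$ at $\mu$. Hence $\max\nu-\nu(\mu)\geq(1-2^{-q}-m^{q-1})\osc(\nu)$, and the factor exceeds $2^{-N}$ for large $N$.
\end{itemize}

\end{document}
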